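# Lifting Guarantees to Unseen I.I.D. Rooms: The Map Sets the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-level controller combines low-level policies, which cross "rooms", with a planner that uses learned latent models to choose a route through a known "map". We determine how many rooms must be tested in advance to certify such a controller in rooms that were never tested. We assume that rooms are i.i.d. and that the risk of a route, such as its negative log-value, is a sum of room risks in $[0,1]$. We assume nothing about the accuracy of the latent models.

For small error $\varepsilon$ per room and sufficiently long routes, the worst-case number of rooms is $\Theta(\varepsilon^{-2})$ in a corridor, $\Theta(\varepsilon^{-2}\sqrt{\log(1/\varepsilon)})$ on a planar grid, $\Theta(\varepsilon^{-d})$ on a grid of dimension $d\ge3$, and $2^{\Theta(1/\varepsilon)}$ on a binary tree. The upper bounds hold for every planner. They are information-theoretic and use the distribution of unlabelled room descriptions.

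For scalar scores and risks and a monotone planner, we also give a certificate computed by sorting. It needs no knowledge of any distribution and is valid at every sample size. Its mean error is minimax up to a universal constant for each map, monotone planner and continuous score distribution.

## 1 Introduction

We study when a guarantee obtained on a few tested components carries over to a large system built from untested ones. Our setting is the two-level framework of Delgrange, Avni, Lukina, Schilling, Nowé and Pérez [1]. Each vertex of a known graph, the *map*, holds a Markov decision process (MDP) with unknown dynamics, a *room*. Learned policies cross the rooms, and a planner composes them using learned *latent models*.

Suppose that an operator tests a delivery robot in $m$ rooms and then installs it in a new warehouse. The latent models predict how the robot will fare in each new room, and the planner takes the route that looks best. How large must $m$ be before the operator can say how good that route really is?

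Reuse is a main motivation of [1], whose experiments apply four policies from a 9-room world in worlds with up to 49 rooms. However, the lifting theorem [1, Thm. 5] is stated in terms of the losses of the rooms that the controller visits. For untested rooms, we can only estimate averages over random rooms. The rooms on the route are not a random sample, because the planner prefers rooms where the model is too optimistic.

**Framework.** Tested and deployed rooms are drawn independently from one distribution. Each room has a visible *description* and hidden *risks* in $[0,1]$. A planner reads the descriptions and chooses a route through at most $n$ rooms. We want to estimate the total risk of that route, in the environment actually drawn, within $\varepsilon n$.

**Advantages and limits.** We require no realizability, calibration or smoothness of the latent models. The sizes of the rooms and of the models play no role. We do require i.i.d. rooms and bounded additive risks. As in the succinct model of [1], leaving by the wrong door counts as failure.

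**Case studies.** For small $\varepsilon$ and sufficiently long routes, the following numbers of tested rooms are necessary and sufficient in the worst case (Thm. 7). For general planners, the estimator is given the distribution of descriptions.

| Map | Tested rooms |
|---|---|
| Corridor | $\Theta(\varepsilon^{-2})$ |
| Planar grid | $\Theta(\varepsilon^{-2}\sqrt{\log(1/\varepsilon)})$ |
| Grid of dimension $d\ge3$ | $\Theta(\varepsilon^{-d})$ |
| Binary tree | $2^{\Theta(1/\varepsilon)}$ |

None of these numbers grows with the size of the map. If rooms could be tested after synthesis, $O(\varepsilon^{-2})$ random rooms of the route would suffice on any map. The table therefore gives the price of testing before synthesis. That price is small on a planar grid and exponential on a tree.

**Contributions.**

1. *Guarantees for any planner.* One quantity, the *exposure* of the map, bounds the certification error from above and below (Thms. 1 and 2). On maps of size $e^{o(n)}$, the bounds agree up to a constant factor and an additive $o(n)$. The upper bound uses the distribution of descriptions, and we do not claim an efficient implementation.
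2. *An explicit certificate.* For scalar scores and risks and a monotone planner, sorting gives a distribution-free confidence interval (Thm. 4). For continuous scores, its mean error is minimax up to a constant on every instance (Thm. 5).
3. *Guarantees for training.* Given the distribution of descriptions, the exposure also controls selection from a finite class of planners (Thm. 3). The resulting bound is tight on large grids of dimension at least two (Thm. 7).

**Related work.** Macro-actions [2], policy caches [3] and compositional Pareto curves [4] reuse a region whose model is known. Generalization bounds for control [5] and for predict-then-optimize [6] cover new instances, but each of their samples is a whole instance. Each of ours is one room.

The bias caused by optimizing estimates is known as the optimizer's curse [7], and it can be bounded by the information used in the selection [8]. Our bound for trees is of this type. Conformal methods give prediction sets for individual selected units [9]. We estimate the sum over a jointly selected set and prove matching lower bounds.

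We borrow several tools. Truncated importance weighting is standard when the selection weights are known [10, 11]. Conditioning on a few random coordinates, or *pinning*, appears in [12, 13]. Our explicit estimator is a matching estimator [14], and its proof is related to swap tests under monotonicity [15].

The exposure is a greedy lattice path functional. Its single-scale estimates are classical [16, 17]. The multiscale mechanism behind the planar logarithm appears in Leighton and Shor [18] and, for last-passage percolation, in Ganguly, Ginsburg and Nam [19]. We prove the versions that we need. To our knowledge, the certification theorems and the resulting sample complexities are new.

## 2 Preliminaries

**Values and risks.** Fix the low-level policies. By [1, Thm. 4], the value of a two-level controller can be computed in a succinct MDP, where an attempt to cross a room either succeeds or ends the run. A deterministic planner thus follows one walk in the map, and its value is a product with one factor per crossing.

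A *use* of a room lists the crossings that the walk makes in it, each given by an entrance, an exit and a policy. Suppose that every use has value at least $e^{-B}$. Define its *risk* as $-B^{-1}\ln(\text{value})$, which lies in $[0,1]$. Risks add along the walk, and an error of $\varepsilon n$ in total risk determines the value within a factor $e^{\pm\varepsilon Bn}$. Our results use only additivity and boundedness, so they also apply to bounded time or energy costs.

**Concentration.** We use the inequalities of Hoeffding, Azuma, Pinsker and Khintchine, and the following two facts [20].

*Bernstein's inequality.* Take $m$ i.i.d. variables in $[0,b]$ with second moment at most $u$. With probability at least $1-2e^{-\ell}$, their average is within $\sqrt{2u\ell/m}+b\ell/m$ of its mean.

*Self-bounding maxima.* Let $\xi_v\in[0,1]$ be independent, and let $M=\max_\rho\sum_{v\in\rho}\xi_v$, where $\rho$ ranges over a finite family of sets. Setting one weight to zero lowers $M$ by at most 1, and these decreases sum to at most $M$. Hence [20, Cor. 3.7 and Thm. 6.12]

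$$\operatorname{Var}M\le\mathbb E M,\qquad \ln\mathbb E e^{M}\le(e-1)\,\mathbb E M.\tag{1}$$

All spaces are standard Borel. Conditional distributions and densities are taken in jointly measurable versions.

## 3 Problem Formulation

**Maps.** A map consists of a finite graph with vertex set $V$, a start vertex, a finite set $\mathcal A$ of uses, and a nonempty family $\mathcal P$ of *routes*. A route $\rho$ is a walk from the start with at most $n$ vertex visits, together with a use $a_\rho(v)\in\mathcal A$ for each visited vertex. Sums over $v\in\rho$ count each vertex once.

**Rooms.** A room is a pair $(X,Y)\sim\mathcal D$. The *description* $X\in\mathcal X$ is whatever the planner sees, such as an image or a latent MDP. The vector $Y\in[0,1]^{\mathcal A}$ contains the true risks. We write $\mathcal D_X$ for the law of $X$ and put
$$h(x,a)=\mathbb E[Y(a)\mid X=x].$$
Each vertex $v$ receives an independent room $(X_v,Y_v)$.

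**Planners and estimators.** A *planner* is any measurable function from $(X_v)_{v\in V}$ to a route $\rho$. Its realized risk is
$$C=\sum_{v\in\rho}Y_v(a_\rho(v)).$$

An *estimator* knows the map and the planner, and may randomize. It sees all deployed descriptions and $m$ further independent *tested rooms* $(X_i',Y_i')\sim\mathcal D$. The planner does not depend on these rooms. An estimator is *informed* if it also knows $\mathcal D_X$. This models the case where unlabelled rooms are plentiful and measuring risks is expensive.

**Example 1 (Average accuracy does not lift).** Let every room have true risk 1. The latent model is exact, except on a fraction $0.01\%$ of rooms, where it predicts risk 0. The planner minimizes predicted risk among shortest routes.

In a large planar grid, each $100\times100$ square on the diagonal contains a mispredicted room with probability above $0.63$. A corner-to-corner route can visit one in every square that has one. So, in expectation, more than $0.3\%$ of the chosen rooms are mispredicted. On a deep binary tree, looking 14 levels ahead raises this fraction above $4\%$.

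**Problem 1.** Find the least number $m^*(\varepsilon)$ of tested rooms such that every planner has an informed estimator $\widehat C$ with
$$\Pr\big(|\widehat C-C|\le\varepsilon n\big)\ge3/4\quad\text{for all }\mathcal D.$$

## 4 Obtaining a Guarantee for Any Planner

### 4.1 Quantifying the exposure of a map

For weights $\xi=(\xi_v)_{v\in V}$, put $M(\xi)=\max_{\rho\in\mathcal P}\sum_{v\in\rho}\xi_v$. For $s>0$, the *exposure* of the map is
$$\Lambda(s)=\sup\big\{\mathbb E M(\xi):\ \xi_v\in[0,1]\text{ i.i.d.},\ \mathbb E\xi_v^2\le1/s\big\}.$$

A model error with second moment $1/m$ can escape detection in $m$ tests, and $\Lambda(m)$ measures how much of it a route can collect. The function $\Lambda$ is nonincreasing. Rescaling the weights shows that $\Lambda(s/\ell)\le\sqrt\ell\,\Lambda(s)$ for $\ell\ge1$.

Let $H=1+\ln(1+|V||\mathcal A|)$. For an integer $1\le k\le n$, define
$$\Phi_k(s)=\min\left\{2\Lambda(s)+kH,\ \ k+\frac{\ln(3^n|\mathcal P|)}{\ln s}\right\},$$
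omitting the second entry if $s<e$. The second entry is needed only for exponentially large maps.

### 4.2 PAC estimates of the realized risk

We reweight the tested rooms so that they resemble the rooms on the route. For a finite measure $\nu$ on $\mathcal X\times\mathcal A$, write $\nu(f)=\int f\,d\nu$.

**Lemma 1.** Let $\ell\ge1$. From $\nu$ and $\mathcal D_X$ one can construct a function $g_\nu:\mathcal X\to[0,1]$ with $\mathbb E g_\nu(X)^2\le\ell/m$, and a function $\widehat C_\nu$ of the tested rooms, such that
$$\Pr\big(|\widehat C_\nu-\nu(h)|>4\nu(g_\nu)\big)\le2e^{-\ell},\qquad \mathbb E|\widehat C_\nu-\nu(h)|\le2\nu(g_\nu).$$

The difficulty is the choice of $\nu$. The empirical measure of the route may be singular with respect to $\mathcal D_X$, and then no reweighting reproduces it. Its expectation is regular, but describes an average deployment rather than the one at hand.

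We interpolate between the two. List the distinct vertices of the route in slots $1,\dots,n$, leaving surplus slots empty. Draw $k$ slots independently and uniformly. For each draw, let $Z$ record the triple $(v,X_v,a_\rho(v))$, or the fact that the slot is empty. We call these records *pins*. Define
$$\nu_Z(f)=\mathbb E\Big[\sum_{v\in\rho}f(X_v,a_\rho(v))\ \Big|\ Z\Big].$$
This measure is determined by the pins, the planner and $\mathcal D_X$.

The next two lemmas show that a few pins suffice to locate the realized risk, but do not let the route concentrate on rare rooms.

**Lemma 2.** The error $|C-\nu_Z(h)|$ has mean at most $3n/\sqrt k$. It exceeds $3n\sqrt{\ell/k}$ with probability at most $6e^{-\ell}$.

**Lemma 3.** Let $g_z:\mathcal X\to[0,1]$ be a measurable family with $\mathbb E g_z(X)^2\le1/s$ for every $z$. Then $\ln\mathbb E\exp\nu_Z(g_Z)\le\Phi_k(s)$.

**Theorem 1 (Lifting to unseen rooms).** Fix a map, a planner, $1\le k\le n$ and $\delta\in(0,1)$. Put $\ell=\ln(9/\delta)$. For every $\mathcal D$, the informed estimator $\widehat C=\widehat C_{\nu_Z}$ satisfies, with probability at least $1-\delta$,
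$$|\widehat C-C|\le4\Phi_k(m/\ell)+4\ell+3n\sqrt{\ell/k}.$$
When run with $\ell=1$ instead, it satisfies $\mathbb E|\widehat C-C|\le2\Phi_k(m)+3n/\sqrt k$.

For fixed $\delta$ and $H\le n$, the choice $k=\lceil(n/H)^{2/3}\rceil$ gives error $O(\Lambda(m)+n^{2/3}H^{1/3})$. The first term is necessary.

**Theorem 2 (Lower bound on every map).** Suppose that $\Lambda(m)\ge400$. There are a planner and a law $\mathcal D_X$ such that every informed estimator satisfies
$$\Pr\big(|\widehat C-C|>\Lambda(m)/32\big)>1/4$$
for some $\mathcal D$ with that marginal. If all routes contain equally many distinct rooms, the planner minimizes a sum of scalar latent risks.

### 4.3 Obtaining a planner from training rooms

The tested rooms can instead be used to choose a planner, for example by choosing its latent model. Write $\overline C(\tau)$ for the expected risk of planner $\tau$ in a fresh deployment.

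**Theorem 3.** Let $\mathcal T$ be a finite class of planners, and put $\ell=\ln(3|\mathcal T|/\delta)$. From $m$ tested rooms, an informed learner can select $\widehat\tau\in\mathcal T$ such that, with probability at least $1-\delta$,
$$\overline C(\widehat\tau)\le\min_{\tau\in\mathcal T}\overline C(\tau)+8\Lambda(m/\ell).$$

## 5 Obtaining a Guarantee by Sorting

In this section rooms are *scalar*: $X$ is a real score, such as the latent risk, and $Y\in[0,1]$ does not depend on the use. The joint law of $X$ and $Y$ is arbitrary.

A planner is *monotone* if lowering scores on its chosen route never changes its choice. The planner that minimizes $\sum_{v\in\rho}X_v$, breaking ties in a fixed order, is monotone. Lowering scores on its route improves that route at least as much as any other.

Sort the tested rooms and the route's rooms together by score, breaking ties at random. Let $Y_{(1)},\dots,Y_{(m)}$ be the tested risks in this order. The tested rooms cut the list into $m+1$ gaps. Let $N=(N_0,\dots,N_m)$ count the route's rooms in each gap, and define
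$$\widehat C_{\rm sort}=\sum_{i=1}^m\frac{N_{i-1}+N_i}{2}\,Y_{(i)}.$$
Thus each room in an interior gap is assigned the average risk of its two tested neighbours.

**Theorem 4 (Distribution-free certificate).** For scalar rooms, every map, every monotone planner, every $\mathcal D$ and every $m\ge1$, with probability at least $1-\delta$,
$$|\widehat C_{\rm sort}-C|\le N_0+4\|N\|_2\sqrt{\ln(4/\delta)}.$$
Moreover, $\mathbb E|\widehat C_{\rm sort}-C|\le4\,\mathbb E\|N\|_2$.

The width of this interval is computed from the observed scores alone. Rooms with adjacent scores may have unrelated risks, so the proof cannot rely on continuity. Instead, monotonicity bounds the hidden bias at the $i$-th tested room by the conditional mean of the visible imbalance $N_{i-1}-N_i$. These imbalances telescope.

**Theorem 5 (Optimality on every instance).** For scalar rooms, fix any map, any planner and any atomless score law. Every informed estimator satisfies
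$$\mathbb E|\widehat C-C|\ge\mathbb E\|N\|_2/18$$
for some $\mathcal D$ with that score law.

For monotone planners and atomless scores, the worst-case mean error of sorting is therefore within a factor 72 of the best possible. This holds even against estimators designed for the given map, planner and score law.

## 6 Case Studies

We consider two *standard maps*, with a fixed set of uses.

- The *$d$-dimensional grid* has vertex set $\{1,\dots,L\}^d$. Its routes are the shortest paths between two opposite corners, so $n=d(L-1)+1$. The case $d=1$ is a corridor.
- The *binary tree* has root-to-leaf routes of $n$ rooms.

Implicit constants may depend on $d$.

**Theorem 6.** For sufficiently large $s$ and all $n\ge s$, the standard maps satisfy
$$\frac{\Lambda(s)}n\asymp\begin{cases}s^{-1/2}&d=1,\\ s^{-1/2}(\ln s)^{1/4}&d=2,\\ s^{-1/d}&d\ge3,\\ 1/\ln s&\text{binary tree.}\end{cases}$$
For $d\ge2$, the upper bounds hold for every family of walks with at most $n$ visits in any subgraph of $\mathbb Z^d$.

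In the plane, a route can collect errors at about $\ln s$ different length scales. Each scale requires a change of direction, and the squares of these changes share one budget. This trade-off gives the exponent $1/4$.

**Theorem 7 (Number of rooms).** On the standard maps, let $\varepsilon$ be sufficiently small and let $n\ge n_0(\varepsilon)$. On grids, $n_0$ can be taken polynomial in $1/\varepsilon$.

1. The number $m^*(\varepsilon)$ is $\Theta(\varepsilon^{-2})$ for $d=1$, $\Theta(\varepsilon^{-2}\sqrt{\ln(1/\varepsilon)})$ for $d=2$, $\Theta(\varepsilon^{-d})$ for $d\ge3$, and $2^{\Theta(1/\varepsilon)}$ on the tree.
2. The lower bounds hold already for scalar rooms and the planner that minimizes total latent risk. For scalar rooms and monotone planners, $\widehat C_{\rm sort}$ attains the upper bounds without knowing $\mathcal D_X$.
3. On grids with $d\ge2$, consider an informed learner that must come within $\varepsilon n$ of the best expected risk in a class, with probability $19/20$. In the worst case over classes of at most $2^K$ planners, $K\ge1$, it needs $\Theta(Km^*(\varepsilon))$ training rooms.

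## 7 Conclusion

With i.i.d. rooms and bounded additive risks, a controller can be certified in untested rooms even when its latent models are inaccurate. On long routes in the standard maps, the worst-case number of tests depends only on the accuracy and the geometry.

We leave open whether general planners can be certified at these rates efficiently, or without knowing $\mathcal D_X$. We have not shown that the term $n^{2/3}H^{1/3}$ is necessary. Planners that recover from a wrong exit have non-additive values and are not covered.

## Appendix

### A Proofs from Sect. 4

**Proof of Lemma 1.** Let $w$ be the density of the $\mathcal X$-marginal of $\nu$ with respect to $\mathcal D_X$. Set $w=\infty$ on a $\mathcal D_X$-null set carrying the singular part. Put $u=\ell/m$.

If $\Pr(w(X)>0)\le u$, take $b=0$ and $g=\mathbf 1\{w>0\}$. Otherwise, by continuity, choose $b>0$ so that $g=\min(1,w/b)$ satisfies $\mathbb E g(X)^2=u$. In both cases $\min(w,b)=bg$, and
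$$\nu(g)\ge\mathbb E[w(X)g(X)]\ge bu.$$

Set $g_\nu=g$ and
$$\widehat C_\nu=\frac1m\sum_{i=1}^m b\,g(X_i')\sum_a\nu(a\mid X_i')\,Y_i'(a).$$

Truncation changes the weights only on $\{w>b\}$, where $g=1$. The absolute bias is therefore at most $\nu(g)$.

The summands lie in $[0,b]$ and have second moment at most $b^2u$. By Bernstein's inequality, the deviation from the mean is at most $(\sqrt2+1)bu\le3\nu(g)$, except with probability $2e^{-\ell}$. The standard deviation is at most $b\sqrt{u/m}\le bu\le\nu(g)$. Both claims follow. ∎

**Proof of Lemma 2.** Let $S=\sum_{v\in\rho}h(X_v,a_\rho(v))$. Let $S'$ be $n/k$ times the sum of $h$ over the pins, with empty slots contributing zero. Write
$$C-\nu_Z(h)=(C-S)+(S-S')+(S'-\nu_Z(h)).$$

Each of the three terms $W$ satisfies $\mathbb E e^{tW}\le\exp(t^2n^2/(8k))$ for all real $t$:

- Given the descriptions, the first is a sum of at most $n\le n^2/k$ independent centred variables, each with range at most 1. Apply Hoeffding's lemma.
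- Given the descriptions, the second is a sum of $k$ independent centred variables, each with range at most $n/k$. Apply Hoeffding's lemma again.
- The third equals $\mathbb E[S'-S\mid Z]$. Apply Jensen's inequality and the bound for the second.

Hence each term has absolute mean at most $n/\sqrt k$, and exceeds $n\sqrt{\ell/k}$ in absolute value with probability at most $2e^{-\ell}$. ∎

**Proof of Lemma 3.** Put $W=\sum_{v\in\rho}g_Z(X_v)$. Since $\nu_Z(g_Z)=\mathbb E[W\mid Z]$, it suffices by Jensen's inequality to bound $\ln\mathbb E e^W$.

*First bound.* A *pattern* $p$ specifies, for each of the $k$ pins, either a vertex and a use or an empty slot. There are at most $(1+|V||\mathcal A|)^k$ patterns. For a fixed pattern, let $Z_p$ be the record obtained by filling in the descriptions at its vertices. Let $M_p$ be the maximum route weight when those vertices have weight zero and every other vertex has weight $g_{Z_p}(X_v)$.

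Given $Z_p$, the other weights are i.i.d. with second moment at most $1/s$. Here we do not condition on the planner producing $p$. So $\mathbb E[M_p\mid Z_p]\le\Lambda(s)$, and (1) gives $\mathbb E e^{M_p}\le e^{2\Lambda(s)}$.

The pattern that actually occurs satisfies $W\le k+M_p$. Therefore
$$\mathbb E e^W\le e^k\sum_p\mathbb E e^{M_p}\le\exp(kH+2\Lambda(s)).$$

*Second bound.* Let $t=\ln s\ge1$. If $\xi\in[0,1]$ and $\mathbb E\xi^2\le1/s$, then
$$\mathbb E e^{t\xi}\le1+t\,\mathbb E\xi+e^t\,\mathbb E\xi^2\le3.\tag{2}$$

Condition on the $k$ slot numbers, which are independent of the rooms. For each fixed route $\rho'$, let $W_{\rho'}$ be the value that $W$ would take if $\rho'$ were chosen. Conditioning on its pinned descriptions and applying (2) to its other rooms gives $\mathbb E e^{tW_{\rho'}}\le e^{tk}3^n$.

Summing over routes yields $\mathbb E e^{tW}\le|\mathcal P|e^{tk}3^n$. Finally, $\ln\mathbb E e^W\le t^{-1}\ln\mathbb E e^{tW}$. ∎

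**Proof of Theorem 1.** The tested rooms are independent of $Z$, so Lemma 1 applies conditionally on $Z$ with $\nu=\nu_Z$. Put $g_Z=g_{\nu_Z}$. By Lemma 3 and Markov's inequality, $\nu_Z(g_Z)\le\Phi_k(m/\ell)+\ell$, except with probability $e^{-\ell}$. Together with Lemmas 1 and 2, this gives the bound with total failure probability at most $9e^{-\ell}=\delta$.

For $\ell=1$, Lemma 3 and Jensen's inequality give $\mathbb E\nu_Z(g_Z)\le\Phi_k(m)$. Now add the mean errors from Lemmas 1 and 2. ∎

**Proof of Theorem 2.** Choose i.i.d. weights with $\mathbb E\xi_v^2\le1/m$ and $\mathbb E M(\xi)\ge\Lambda(m)/2$. Let $X=1-\xi$, and let the planner maximize $\sum_{v\in\rho}\xi_v$. If all routes have the same size, it minimizes $\sum_{v\in\rho}X_v$.

Define $\mathcal D_\pm$ by giving all uses one common Bernoulli risk with conditional mean $1/2\pm\xi/8$. Bounding KL divergence by $\chi^2$ divergence, the divergence for one room is at most $4\,\mathbb E\xi^2/15$. By Pinsker's inequality, the two laws of the tested sample have total variation at most $\sqrt{2/15}<0.37$. Couple the samples so that they agree with probability at least $0.63$.

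Independently, use the same deployed descriptions under both laws, and couple their risks monotonically. Given $\xi$, the difference $D=C_+-C_-$ is a sum of independent Bernoulli variables with total mean $M(\xi)/4$. Thus
$$\mu:=\mathbb E D\ge\Lambda(m)/8\ge50.$$
By (1), $\operatorname{Var}D\le\mu+\operatorname{Var}M(\xi)/16\le5\mu/4$. Chebyshev's inequality gives $\Pr(D>\mu/2)\ge0.9$.

With probability at least $0.63\cdot0.9>1/2$, the estimator receives identical data under both laws while $D>\Lambda(m)/16$. Give it the same random bits in both cases. On this event it errs by more than $\Lambda(m)/32$ under at least one law. So one of the two error probabilities exceeds $1/4$. ∎

**Proof of Theorem 3.** For each $\tau\in\mathcal T$, let $\nu_\tau(f)=\mathbb E\sum_{v\in\rho}f(X_v,a_\rho(v))$, where $\rho$ is the route chosen by $\tau$. Then $\nu_\tau(h)=\overline C(\tau)$. The function $g_{\nu_\tau}$ is deterministic, so $\nu_\tau(g_{\nu_\tau})\le\Lambda(m/\ell)$.

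By Lemma 1 and a union bound, all the estimates $\widehat C_{\nu_\tau}$ are accurate within $4\Lambda(m/\ell)$ with probability at least $1-\delta$. Select the planner with the smallest estimate. ∎

### B Proofs from Sect. 5

**Proof of Theorem 4.** Give every room an independent uniform tag to break ties. Condition on the unordered pool of all deployed and tested rooms, on the chosen route $\rho$, and on the rooms at all vertices outside $\rho$.

Let $r$ be the number of vertices of $\rho$. Rank the remaining $r+m$ rooms by increasing score, and write their now fixed risks as $y_1,\dots,y_{r+m}$. Let $t_1<\dots<t_m$ be the ranks of the tested rooms, and put $t_0=0$ and $t_{m+1}=r+m+1$.

*Step 1: the law of the ranks is monotone.* By exchangeability, the assignment of ranks to the vertices of $\rho$ is uniform among the injections for which the planner returns $\rho$.

Suppose that rank $t$ is tested and rank $t+1$ lies on the route. Swapping these two rooms weakly lowers a score on the route, so the planner still returns $\rho$. The swap is injective on assignments. Hence the probability of $(t_1,\dots,t_m)$ does not decrease when one $t_i$ moves up by one into a vacant position.

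*Step 2: imbalance bounds bias.* Let $\Gamma_i$ be the total risk of the route's rooms in gap $i$. For $1\le i\le m$, define
$$n_i=N_{i-1}+N_i,\qquad D_i=N_{i-1}-N_i,\qquad E_i=n_iY_{(i)}-\Gamma_{i-1}-\Gamma_i.$$
The block $I_i=\{t_{i-1}+1,\dots,t_{i+1}-1\}$ has size $b=n_i+1$, and
$$E_i=b\,y_{t_i}-\sum_{j\in I_i}y_j.$$

Fix a parity, and condition on all $t_i$ of the other parity. This fixes $I_i$ and $n_i$ for every $i$ of the chosen parity. The corresponding ranks range over the product of their disjoint blocks, and by Step 1 their mass function is nondecreasing in each coordinate.

Reveal these ranks in order. Summing out later coordinates preserves monotonicity, so the conditional mass function of the next $t_i$ is nondecreasing on $I_i$. It is therefore a mixture of uniform distributions on top segments of $I_i$.

Under the uniform distribution on the top $p$ positions, the mean of $D_i$ is $b-p$. The mean of $E_i$ is
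$$\Big(\frac bp-1\Big)\sum_{\text{top }p}y_j-\sum_{\text{other }b-p}y_j\ \in\ [-(b-p),\,b-p].$$
Thus, for each sign $\sigma\in\{-1,1\}$, the variable $\sigma E_i-D_i$ has nonpositive conditional mean. It lies in $[-2n_i,2n_i]$.

*Step 3: concentration.* Let $W_{\sigma,\mathrm{odd}}$ and $W_{\sigma,\mathrm{even}}$ be the sums of $\sigma E_i-D_i$ over each parity. For either parity, $\sum n_i^2$ is fixed by the conditioning and is at most $2\|N\|_2^2$. By Azuma's inequality, each of the four sums is at most
$$\sqrt{8\ell\textstyle\sum n_i^2}\le4\sqrt\ell\,\|N\|_2,$$
except with probability $e^{-\ell}$.

Each sum is also at most its martingale part, which has conditional mean zero and conditional variance at most $4\sum n_i^2$. Its positive part therefore has mean at most $\sqrt2\,\mathbb E\|N\|_2$.

*Step 4: telescoping.* We have
$$\sum_iE_i=2\widehat C_{\rm sort}-2C+\Gamma_0+\Gamma_m,\qquad\sum_iD_i=N_0-N_m.$$
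Since $0\le\Gamma_i\le N_i$,
$$2|\widehat C_{\rm sort}-C|\le2N_0+\max_\sigma\big(W_{\sigma,\mathrm{odd}}+W_{\sigma,\mathrm{even}}\big).$$
Taking $\ell=\ln(4/\delta)$ proves the first claim. Taking expectations bounds the mean error by $(1+2\sqrt2)\,\mathbb E\|N\|_2\le4\,\mathbb E\|N\|_2$. ∎

**Proof of Theorem 5.** Transform the scores to uniform quantiles $U_v$, and cut $[0,1]$ into $2m$ equal cells. Choose an independent fair bit for each cell, and let the risk of a room be the bit of its cell. Let $F_j$ count the route's rooms in cell $j$, and let $O$ be the set of cells containing no tested room.

Given the estimator's data, the bits in $O$ remain independent and fair. The conditional law of $C$ is symmetric, so its centre minimizes the mean absolute error. By Khintchine's inequality, that error is at least
$$\frac1{2\sqrt3}\Big(\sum_{j\in O}F_j^2\Big)^{1/2}\ge\frac{\sum_{j\in O}F_j^2}{2\sqrt3\,\|F\|_2}.$$
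Each cell belongs to $O$ with probability at least $1/2$, independently of $F$. Averaged over the bits, the mean error is thus at least $\mathbb E\|F\|_2/(4\sqrt3)$. Some fixed choice of bits attains this bound.

Two rooms of the route share a gap exactly when no tested score separates them. Hence
$$\mathbb E\big[\|N\|_2^2\mid(U_v)\big]=\sum_{u,v\in\rho}(1-|U_u-U_v|)^m\le\Big(1+2\sum_{j\ge0}e^{-j/2}\Big)\|F\|_2^2\le6.25\,\|F\|_2^2.$$
So $\mathbb E\|N\|_2\le2.5\,\mathbb E\|F\|_2$. The claim follows because $10\sqrt3<18$. ∎

### C Proofs from Sect. 6

#### C.1 Proof of Theorem 6

**Corridor and tree.** A corridor has one route, so $\Lambda(s)=n/\sqrt s$.

On the tree, (2) and a sum over routes give $\Lambda(s)\le n\ln6/\ln s$. For the lower bound, give each vertex weight 1 with probability $1/s$ and weight 0 otherwise. Repeatedly descend $\lceil\log_2s\rceil$ levels, moving to a descendant of weight 1 if there is one. Each descent succeeds with probability at least $1-1/e$.

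**Lower bound for $d\ge3$.** Use the same weights. Place disjoint cubes of side $\lceil s^{1/d}\rceil$ along the diagonal. Each contains a vertex of weight 1 with probability at least $1-1/e$. A shortest route can visit any one chosen vertex from each cube. Hence $\Lambda(s)\gtrsim ns^{-1/d}$.

**A reduction for the upper bounds.** Write admissible weights as $\xi_v=g(U_v)$, where the $U_v$ are i.i.d. uniform and $g$ is nonincreasing. Extend the variables $U_v$ to all of $\mathbb Z^d$. Put
$$J=\lceil\log_4s\rceil,\qquad A_j(\rho)=\#\{v\in\rho:U_v\le4^{-j}\}.$$

Let $\beta_j=g(4^{-j-1})$ for $0\le j<J$, and let $\beta_J=1$. Then $g(u)\le\sum_j\beta_j\mathbf 1\{u\le4^{-j}\}$. Comparing $\beta_j$ with $g$ on $[4^{-j-2},4^{-j-1}]$ gives
$$\sum_{j=0}^J4^{-j}\beta_j^2\le\frac{16}3\int_0^1g^2+\frac1s\le\frac7s.$$
By Cauchy–Schwarz,
$$\Lambda(s)\le\sqrt{7/s}\ \ \mathbb E\max_\rho\Big(\sum_{j=0}^J4^jA_j(\rho)^2\Big)^{1/2}.\tag{3}$$

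**Upper bound for $d\ge3$.** Suppose that a route contains $r\le n$ vertices with $U_v\le q$. List them in order of first visit. Their successive distances, beginning at the start, sum to at most $n$. These distances are therefore bounded by $b_in/r$ for some positive integers $b_i$ with $\sum b_i\le2r$.

There are at most $4^r$ such integer sequences, and each has $\prod b_i\le2^r$. A ball of radius $R\ge1$ has at most $(3R)^d$ vertices. So the probability that such a route exists is at most
$$\big(4\cdot6^d\,q\,(n/r)^d\big)^r.$$

It follows that $\mathbb E\max_\rho A_j(\rho)^2\lesssim n^24^{-2j/d}+1$. Substituting in (3) and summing the geometric series gives $\Lambda(s)\lesssim ns^{-1/d}+1\lesssim ns^{-1/d}$.

**Upper bound for $d=2$.** Increase $n$ to a power of two and pad walks by standing still. By linear interpolation, a route becomes a 1-Lipschitz curve $\rho:[0,n]\to\mathbb R^2$ with $\rho(0)=0$.

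For a dyadic interval $I$ of length at least 2, let $\phi_I$ be the tent of height 1 supported on $I$ with its apex at the midpoint. The midpoint expansion of the curve is
$$\rho(t)=\frac tn\rho(n)+\sum_Ic_I\phi_I(t).$$
The derivatives of these terms are orthogonal, so $\sum_I4|c_I|^2/|I|\le n$. Define
$$e_l^2=\frac1{n2^l}\sum_{|I|=2^l}|c_I|^2,\qquad\bar e_i=\sum_l2^{-|l-i|/2}e_l.$$
Then $\sum_le_l^2\le1/4$. Young's convolution inequality gives, for every route,
$$\sum_i\bar e_i^{\,2}\le9.\tag{4}$$

*Claim.* For each $\lambda=2^i\le n$, there is a deterministic family of at most $\exp(O(n/\lambda+\ln n))$ vertex sets, called *tubes*, such that every route lies in a tube of size $O(n(1+\lambda\bar e_i))$.

To prove the claim, put $\omega=1+\lfloor\lambda\bar e_i\rfloor\le4\lambda$. Encode the route by the following data.

1. The integer $\omega$ and the endpoint $\rho(n)$. There are $O(n^3)$ possibilities.
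2. For each $I$ of length $\lambda2^p$ with $p\ge1$, the vector $2^pc_I/\omega$, rounded coordinatewise towards zero. At level $p$ there are $2n/(\lambda2^p)$ integer entries. Their mean absolute value is at most $4^p\lambda e_{i+p}/\omega\le8^p$.
3. For each dyadic block $Q$ of length $\lambda$, the integer $r_Q=\lceil f_Q/\omega\rceil$, where $f_Q=\max_{t\in Q}|\sum_{I\subseteq Q}c_I\phi_I(t)|$.

The quantity $f_Q$ is the largest deviation of the curve from its chord on $Q$, so $f_Q\le\lambda$. Also,
$$f_Q\le\sum_{l\le i}\Big(\sum_{I\subseteq Q,\ |I|=2^l}|c_I|^2\Big)^{1/2}.$$
By Cauchy–Schwarz, the mean of $f_Q$ over the blocks is at most $\sum_{l\le i}\sqrt{\lambda2^l}\,e_l\le\omega$. So the mean of $r_Q$ is at most 2.

For $R\ge1$, at most $(11R)^b$ integer vectors of length $b$ have mean absolute entry at most $R$. The logarithm of the number of codes is therefore at most
$$O(\ln n)+O(n/\lambda)+\sum_{p\ge1}\frac{2n}{\lambda2^p}\ln(11\cdot8^p)=O(n/\lambda+\ln n).$$

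Items 1 and 2 determine a curve that is affine on each block. It lies within $\sqrt2\,\omega\sum_{p\ge1}2^{-p}<2\omega$ of the chordal interpolation of $\rho$. Define the tube as the union, over blocks $Q$, of the lattice points within distance $(r_Q+2)\omega$ of the decoded segment on $Q$. It contains the route.

Each segment has length $O(\lambda)$, and each radius lies between 2 and $O(\lambda)$. Block $Q$ thus contributes $O(\lambda(r_Q+2)\omega)$ points. The total is $O(n\omega)$, which proves the claim.

Now put $a=\lceil\frac14\log_2(J+1)\rceil$. For $0\le j\le J$, apply the claim with $\lambda=2^{j+a}$, which is at most $n$ when $s$ is large. For a fixed tube $T$, the variable
$$\#\{v\in T:U_v\le4^{-j}\}-2\cdot4^{-j}|T|$$
has exponential moment at most 1. Let $R_j$ be the largest positive part of these variables over all tubes at this scale. A union bound gives $(\mathbb E R_j^2)^{1/2}\lesssim n2^{-j-a}+\ln n$.

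Every route satisfies
$$2^jA_j(\rho)\lesssim n\big(2^{-j}+2^a\bar e_{j+a}\big)+2^jR_j.$$
By (4), the expectation in (3) is at most a constant times
$$n2^a+n2^{-a}\sqrt{J+1}+2^J\ln n.$$
Since $2^J\le2\sqrt s\le2\sqrt n$, this is $O(n(\ln s)^{1/4})$, as required.

**Lower bound for $d=2$.** Place the start at the origin and use coordinates $t=x+y$ and $z=x-y$. Consider a 1-Lipschitz function $f$ on $[0,n-1]$ that vanishes at both ends. Any set of integer points $(t,z)$ on its graph with $t\equiv z\pmod2$ lies on one shortest route. We construct such a function in stages.

Let $\lambda_1>\dots>\lambda_P$ be the powers of four in $[s^{1/4},s^{1/2}]$, so that $P\asymp\ln s$. Put
$$\theta=\frac1{20\sqrt P},\qquad q_j=\frac1{\theta\lambda_j^2},\qquad w_j=\lambda_j\sqrt{\frac\theta{sP}}.$$
For large $s$, we have $\theta\lambda_j\ge1$ and $q_j,w_j\le1$.

Independently for each vertex and each $j$, place a mark of type $j$ with probability $q_j$. Let $\xi_v$ be the largest $w_j$ among the marks at $v$, or zero if there are none. Then $\mathbb E\xi_v^2\le\sum_jq_jw_j^2=1/s$.

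Let $n'\ge n/2$ be the largest multiple of $\lambda_1$ not exceeding $n-1$. Start with $f=0$. At stage $j$, divide $[0,n']$ into blocks of length $\lambda_j$. Call a block *free* if its interior contains the time of no previously collected mark and $|f'|\le1/2$ on it.

In each free block, look for a mark of type $j$ whose time lies in the middle half of the block and which satisfies $|z-f(t)|\le\theta\lambda_j$. If there is one, *collect* it by adding to $f$ a tent, supported on the block, that makes the graph pass through the mark.

The tent has slopes at most $4\theta\le1/5$ in absolute value. So $f$ stays 1-Lipschitz and keeps all earlier marks. Every breakpoint of $f$ is either a block endpoint or the time of a collected mark.

*At least half of the blocks are free at each stage.* The number of earlier collected marks is at most one third of the current number of blocks. On every block with no such mark in its interior, $f$ is affine. In particular, the derivative of each added tent is orthogonal to the current $f'$. Hence at all stages
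$$\int f'^2\le16\theta^2Pn'=n'/25.$$
The affine blocks with $|f'|>1/2$ therefore form a fraction at most $4/25<1/6$ of all blocks. This leaves at least half.

Each search window contains at least $\theta\lambda_j^2/4$ points of the right parity. They are all grid vertices, since each lies on the graph of a 1-Lipschitz function vanishing at both ends. Marks of type $j$ are independent of the earlier stages, so each search succeeds with probability at least $1-e^{-1/4}>1/5$.

The collected marks lie at distinct vertices. Consequently,
$$\mathbb E M(\xi)\ge\sum_{j=1}^P\frac{n'}{10\lambda_j}\,w_j=\frac{n'}{10}\sqrt{\frac{\theta P}s}\gtrsim ns^{-1/2}(\ln s)^{1/4}.\qquad∎$$

#### C.2 Proof of Theorem 7

**Part 1.** In Theorem 1, take $\delta=1/4$ and $k=\lceil144\ell/\varepsilon^2\rceil$. On grids $H=O(\ln n)$. So, once $n$ exceeds a polynomial in $1/\varepsilon$, the error is at most $8\Lambda(m/\ell)+\varepsilon n/2$. Theorem 6 gives the stated upper bounds. On the tree, the second entry of $\Phi_k$ gives error $O(n/\ln m)+\varepsilon n/2$ for large $n$.

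Conversely, Theorem 2 rules out every $m$ with $\Lambda(m)\ge32\varepsilon n\ge400$. Theorem 6 and the monotonicity of $\Lambda$ give the stated lower bounds.

**Part 2.** All routes in a standard map have the same size. The instances of Theorem 2 are therefore scalar, and their planner minimizes total latent risk.

For the upper bound, combine each score and its tie-breaking tag into a uniform quantile $U$. The score is a nondecreasing function of $U$, and using $U$ as the description does not change $N$. Apply Theorem 5 to the estimator of Theorem 1 for these descriptions. This gives
$$\mathbb E\|N\|_2\le18\big(2\Phi_k(m)+3n/\sqrt k\big).$$
Theorem 4 and Markov's inequality now give the bounds of Part 1, with different constants.

**Part 3.** The upper bound follows from Theorems 3 and 6.

For the lower bound, let $m\le Ks$, where $s$ is chosen below. Take i.i.d. weights with $\mathbb E\xi_v^2\le1/s$ and $\lambda:=\mathbb E M(\xi)\ge\Lambda(s)/2$. Let the description be $X=(\xi,j)$, where $j$ is independent of $\xi$ and uniform on $\{1,\dots,K\}$.

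Draw a hidden vector $\sigma\in\{-1,1\}^K$ uniformly. Let the risk be Bernoulli with mean $1/2-\eta\sigma_j\xi$, for a small constant $\eta>0$. Every planner satisfies
$$\overline C(\tau)=\frac n2-\eta\,G_\sigma(\tau),\qquad G_\sigma(\tau)=\mathbb E\sum_{v\in\rho}\sigma_{j_v}\xi_v\in[-\lambda,\lambda].$$
Let the class consist of the planners $\tau_\sigma$ that maximize $\sum_{v\in\rho}\sigma_{j_v}\xi_v$.

*The best planner.* Consider the route that maximizes the sum of the positive terms only. Averaged over $\sigma$, it collects positive weight at least $\lambda/2$, as is seen by comparison with the route maximizing $\sum\xi_v$. Its choice does not depend on the magnitudes of the negative terms, so they cost at most $n\,\mathbb E\xi_v\le n/\sqrt s$. Thus
$$\mathbb E_\sigma G_\sigma(\tau_\sigma)\ge\lambda/2-n/\sqrt s.$$

*The learner.* Let $\widehat\sigma_j$ be the posterior mean of $\sigma_j$ given the training rooms, and put $Q=K^{-1}\sum_j\widehat\sigma_j^2$. Comparing the risks with fair coins bounds the mutual information between $\sigma$ and the training rooms by $4\eta^2m/s\le4\eta^2K$. Independence of the signs and Pinsker's inequality then give $\mathbb E Q\le8\eta^2$.

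Given the training rooms, the posterior mean of $G_\sigma(\widehat\tau)$ is at most the expected maximum route weight for the i.i.d. weights $|\widehat\sigma_{j_v}|\xi_v$. This is always at most $\lambda$, and it is at most $\Lambda(s/\eta)$ when $Q\le\eta$. By Markov's inequality,
$$\mathbb E G_\sigma(\widehat\tau)\le\Lambda(s/\eta)+8\eta\lambda.$$

*The gap.* By Theorem 6, we can fix $\eta$, depending only on $d$, so that this last bound is at most $\lambda/8$ for all large $s$ and all $n\ge s/\eta$. Since $d\ge2$, we also have $n/\sqrt s\le\lambda/8$ for large $s$.

The excess risk therefore has mean at least $\eta\lambda/4$, and it lies in $[0,2\eta\lambda]$. For some $\sigma$, it exceeds $\eta\lambda/8\ge\eta\Lambda(s)/16$ with probability at least $1/16>1/20$.

Take $s=c\,m^*(\varepsilon)$ for a sufficiently small constant $c>0$. By Theorem 6 and Part 1, $\eta\Lambda(s)/16\ge\varepsilon n$. Hence $cKm^*(\varepsilon)$ training rooms do not suffice. ∎
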